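# Self-regularization without Identifiability: Least Squares Identification of Over-parameterized ARMAX Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** An ARMAX model whose orders are all too large is not identifiable. A whole affine family of parameters generates the same data, and the likelihood cannot single out the minimal one. We show that unpenalized least squares does single it out. The estimator is a finite sequence of linear regressions on one length-$T$ trajectory, with no penalty, no thresholding of coefficients and no order selection. Its first regression fits an ARX model with $h$ input lags. We prove that the final estimate converges to the minimal parameter, padded with zeros, at rate $\mathcal O(1/\sqrt h)$, and that this rate is exact. Since $h$ may be a small fixed fraction of $T$, the optimal rate $\mathcal O(1/\sqrt T)$ is attained. The transfer functions converge at rate $\mathcal O(1/\sqrt T)$ for every admissible $h$. The results hold for vector outputs. They rest on the fact that the noise absorbed by over-fitting the first regression is white, so that over-parameterizing one model removes the ambiguity caused by over-parameterizing the other.

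## I. Introduction

AutoRegressive Moving Average eXogenous (ARMAX) models describe linear systems whose state is seen only through noisy outputs. Their orders are rarely known. For the simpler ARX models, Du, Liu, Weitze and Ozay [1] showed that upper bounds on the orders suffice: ordinary least squares (OLS) converges to the true parameter padded with zeros. They named this *self-regularization*, and asked whether it extends to vector models, to other estimators and to ARMAX models.

The last question meets a new obstacle. Multiplying an ARX equation by a polynomial colors its noise, so an over-parameterized ARX model is still identifiable. Multiplying an ARMAX equation by a polynomial gives another ARMAX equation. The Fisher information is then singular and likelihood asymptotics are nonstandard [2], [3]. The rate-optimal finite-sample analysis of the prediction error method in [4] assumes identifiability. Existing remedies select the order [5], truncate a Hankel matrix [6], or add a penalty [7], [8]. For noise-free data, over-parameterized recursive least squares converges to a model that depends on its initialization [9].

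**Contributions:** We study a classical type of estimator. A long ARX fit supplies residuals that replace the unknown noise in a second regression [5], [10], and the data are prefiltered by the current noise model [11]–[13]. We let the ARX fit have $h$ input lags and raise the noise order one step at a time up to its upper bound. We prove the following.

- The estimate converges to the minimal parameter at rate $\mathcal O(1/\sqrt h)$, for $h$ from polylogarithmic in $T$ up to a fraction of $T$. The transfer functions converge at rate $\mathcal O(1/\sqrt T)$.
- For $h=o(T)$, the rate $1/\sqrt h$ is exact. Over-fitting the first regression more heavily therefore makes the final estimate more accurate.
- For $h=o(T)$, the excess prediction error is asymptotically chi-squared, with no degree of freedom spent on the ambiguous directions.

Consistent order selection followed by re-estimation also recovers the minimal parameter. Our point, as in [1], is that least squares does so without that step.

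The closest earlier work is by Hannan and Kavalieris [14]; see also [2, Ch. 6]. For slowly growing $h$, they found that errors in the first regression add a term of order $h/T$ to an over-fitted second regression, and they studied its effect on order selection. The limit we identify for the unfiltered two-stage estimator should be regarded as implicit in their analysis. That limit is generally not minimal. It is also well known that noisy regressors act like a quadratic penalty [15]. What is new here is convergence to the minimal model, the range $h\asymp T$, and the exact rate.

**Organization:** Section II defines the model and the estimator, and Section III explains the mechanism on an example. Section IV gives the main theorem, and Section V proves its two supporting propositions. Section VI derives limit distributions and a limitation shared by all self-regularizing estimators.

## II. Preliminaries

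Signals vanish for $t\le0$, and $z$ denotes the delay, $(zx)_t=x_{t-1}$. For two signals, let $\Gamma(x,x'):=T^{-1}\sum_{t=1}^Tx_tx_t'^{\top}$. Matrix norms are Frobenius norms unless stated otherwise. For causal filters $F=\sum_{k\ge0}F_kz^k$, define

$$\langle F,F'\rangle:=\sum_k\operatorname{tr}(F_k^\top F_k'),\qquad \|F\|^2:=\langle F,F\rangle,\qquad \|F\|_*:=\sum_k(1+k)^2\|F_k\|.$$

Then $\|FF'\|_*\le\|F\|_*\|F'\|_*$ and $\|FF'\|\le\|F\|_*\|F'\|$. A scalar polynomial is *$\rho$-stable* if it equals $\prod_i(1-\alpha_iz)$ with all $|\alpha_i|\le\rho$.

The letter $K$, and the constants in $\mathcal O(\cdot)$, depend only on the true system and on the order bounds $\bar n_a,\bar n_b,\bar n_c$ below. They may change from line to line. The constant $K_0$ is of the same kind. It is chosen large enough, and the other constants do not depend on it.

### A. ARMAX Basics

We observe $y_t\in\mathbb R^p$ and $u_t\in\mathbb R$, for $1\le t\le T$, generated from rest by

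$$A_\star(z)y=B_\star(z)u+c_\star(z)\eta. \tag{1}$$

The variables $u_t\sim\mathcal N(0,\sigma_u^2)$ and $\eta_t\sim\mathcal N(0,\Sigma)$ are all independent. The polynomials $A_\star$, $B_\star$, $c_\star$ are $p\times p$, $p\times1$ and scalar. Their degrees are $n_a,n_b,n_c$, and their constant terms are $I,0,1$. We allow $B_\star=0$, in which case $n_b=-\infty$. Taking $c_\star$ scalar is the final moving average form [16]. Section IV-A explains why this form and the single input are not restrictive.

**Assumption 1:** We have $\sigma_u>0$ and $\Sigma\succ0$. The polynomials $\det A_\star$ and $c_\star$ have no zeros in $|z|\le1$. There is no root common to $c_\star$ and all entries of $A_\star$ and $B_\star$.

The last condition says that (1) is minimal. Write $y=Gu+H\eta$, where $G:=A_\star^{-1}B_\star$ and $H:=c_\star A_\star^{-1}$. The coefficients of $G$, $H$ and $H^{-1}$ decay geometrically. Let $\rho^\star\in[0,1)$ be the smallest number for which $c_\star$ is $\rho^\star$-stable.

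### B. Over-parameterized Least Squares for ARMAX

Choose $\bar n_a\ge n_a$, $\bar n_b\ge\max(n_b,1)$ and $\bar n_c\ge n_c$. Let $\mathcal M_k$ be the affine space of triples $\theta=(A,B,c)$ with degrees at most $\bar n_a,\bar n_b,k$ and constant terms $I,0,1$. Distances are Euclidean in the coefficients. The largest space $\mathcal M_{\bar n_c}$ has dimension $\bar n:=p^2\bar n_a+p\bar n_b+\bar n_c$. It contains the zero-padded true parameter $\theta_\star:=(A_\star,B_\star,c_\star)$.

The first regression is the OLS fit of $y_t$ on $y_{t-1},\dots,y_{t-\ell}$ and $u_{t-1},\dots,u_{t-h}$. Denote its residual by $e$, and put

$$[x,x']:=\frac1T\sum_{t=1}^Tx_t^\top Wx_t',\qquad W:=(1-h/T)\,\Gamma(e,e)^{\dagger}.$$

For a scalar prefilter polynomial $D$ with $D(0)=1$, the second regression is

$$\mathrm{LS}_k(D):=\arg\min_{\theta\in\mathcal M_k}[\nu_\theta,\nu_\theta],\qquad \nu_\theta:=e+D^{-1}(Ay-Bu-ce). \tag{2}$$

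This is a linear least squares problem, and ties are broken arbitrarily. For $D=1$ it regresses $y$ on lags of $y$, $u$ and $e$, which is the two-stage estimator of [5], [10].

**Algorithm 1.** Fix $\rho<1$, compute $e$, and set $D=1$. For $k=0,1,\dots,\bar n_c$, run the following stage.

1. Set $c^{(0)}=D$.
2. For $i=1,2,\dots$, compute $\theta^{(i)}=\mathrm{LS}_k(D)$. If its noise polynomial $c^{(i)}$ is $\rho$-stable, replace $D$ by $c^{(i)}$.
3. End the stage when $i=\lceil\log_2T\rceil$, or when the corrections stop halving, that is, when $i\ge2$ and $\|c^{(i)}-c^{(i-1)}\|\ge\frac12\|c^{(i-1)}-c^{(i-2)}\|$.

The output $\hat\theta=(\hat A,\hat B,\hat c)$ is the last estimate computed. It always comes from an unconstrained regression with all $\bar n$ parameters.

### C. Model Ambiguity in Over-parameterization

For $k\ge n_c$, let $\Theta_k$ be the set of $\theta\in\mathcal M_k$ with $AG=B$ and $AH=cI$. All of these generate the same data. The two equations say that $\theta=\psi\theta_\star$ with $\psi=c/c_\star$, and minimality forces $\psi$ to be a polynomial. Hence

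$$\Theta_k=\{\psi\theta_\star:\psi(0)=1,\ \deg\psi\le r_k\},\qquad r_k:=\min(\bar n_a-n_a,\ \bar n_b-n_b,\ k-n_c). \tag{3}$$

Write $\Theta:=\Theta_{\bar n_c}$ and $r:=r_{\bar n_c}$. Note that $\Theta_{n_c}=\{\theta_\star\}$, and that on $\Theta_k$ the parameter is an affine function of $c$.

## III. A Simple Illustrative Example

This section is informal. Consider $y_t=u_{t-1}+\eta_t+0.5\eta_{t-1}$ with unit variances, fitted with orders $(1,2,2)$. Every factor $\psi=1+\psi_1z$ gives an exact model.

Let $s:=\eta-e$ be the part of the noise absorbed by the first regression. For $\theta=\psi\theta_\star$, the residual in (2) is $e+(\psi c_\star/D)s$. If the first regression were perfect, then $s=0$ and (2) could not determine $\psi$. We will show that $s$ instead behaves like white noise of variance $h/T$, uncorrelated with $e$. Thus

$$[\nu_\theta,\nu_\theta]\approx1-\frac hT+\frac hT\Big\|\frac{\psi c_\star}{D}\Big\|^2. \tag{4}$$

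For $D=1$, the squared norm is $1+(\psi_1+0.5)^2+0.25\psi_1^2$, which is smallest at $\psi_1=-0.4$. The two-stage estimator therefore acquires a spurious pole-zero pair at $0.4$.

For $D=c_\star$, the squared norm is $1+\psi_1^2$, which is smallest at the minimal model. This is the same expression that explains self-regularization for ARX models in [1]. Algorithm 1 learns $c_\star$ as it passes through the identifiable stage $k=1$, without needing to know which stage that is.

## IV. Finite-sample Analysis

Table I lists our notation, where $\delta\in(0,1/2)$. Prefilters are always $\rho$-stable and have degree at most $\bar n_c$.

**TABLE I: Notations**

| Symbol | Definition |
|---|---|
| $\gamma$ | $h/T$ |
| $\epsilon$ | $\sqrt{\log(2/\delta)/T}$ |
| $\epsilon_h$ | $\sqrt{\log(2/\delta)/h}=\epsilon/\sqrt\gamma$ |
| $R$ | $(1-\rho)^{-\bar n_c-2}$ |
| $R_D$ | $\lVert 1/D\rVert_*$ |
| $\theta_D$, $c_D$ | minimizer of $\lVert c/D\rVert$ over $\Theta_k$, and its noise polynomial |
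| $\mu_D$ | $\lVert c_D/D-1\rVert=\min_{\Theta_k}\lVert c/D-1\rVert$ |

Every prefilter satisfies $\|D\|_*\le K$. Comparing the coefficients of $1/D$ with those of $(1-\rho z)^{-\bar n_c}$ gives $1\le R_D\le KR$. We require

$$\rho\ge\frac{1+\rho^\star}2,\qquad \ell\ge K_0\log T,\qquad K_0R^4\ell^8\log^2(2/\delta)\le h\le\frac{T}{K_0R^4}. \tag{5}$$

**Theorem 1 (Self-regularization for ARMAX):** Suppose Assumption 1 and (5) hold. Let $\hat G:=\hat A^{-1}\hat B$ and $\hat H:=\hat c\hat A^{-1}$. With probability at least $1-\delta$,

$$\|\hat\theta-\theta_\star\|\le K\sqrt{\frac{\log(2/\delta)}h}, \tag{6}$$

$$\operatorname{dist}(\hat\theta,\Theta)+\|\hat G-G\|_{\mathcal H_\infty}+\|\hat H-H\|_{\mathcal H_\infty}\le K\sqrt{\frac{\log(2/\delta)}T}. \tag{7}$$

If the halving test is removed from Algorithm 1, then (7) is unchanged and (6) holds with an extra factor $\log T$.

Take $\ell=\lceil\log^2T\rceil$. For fixed admissible $\rho$, and $h$ a small enough fixed fraction of $T$, the bound (6) is the optimal rate $\mathcal O(1/\sqrt T)$. The admissible fraction depends on the system. The choice $h=\lfloor T/\log T\rfloor$ and $1-\rho=1/\log\log T$ uses no knowledge of the system. It satisfies (5) for all large $T$ and gives $\mathcal O(\sqrt{\log(T)/T})$, the rate stated for ARX models in [1].

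Replacing $(y,u)$ by $(\Sigma^{-1/2}y,u/\sigma_u)$ transforms $A$ and $B$ by a fixed invertible linear map, and leaves $c$ and the criterion (2) unchanged. *From now on we assume $\Sigma=I$ and $\sigma_u=1$.*

The theorem rests on two propositions. The first makes (4) rigorous. Put $\lambda_u:=1$, $\lambda_e:=1-\gamma$ and $\lambda_s:=\gamma$.

**Proposition 1 (Over-fitted noise is white):** Under the assumptions of Theorem 1, with probability at least $1-\delta$, for all $x,x'\in\{u,e,s\}$ and all $i,j\ge0$,

$$\Gamma(z^ix,z^jx')=\lambda_x\mathbf 1\{x=x',\,i=j\}\,I+\mathcal O\big((1+i)^2(1+j)^2\epsilon\big). \tag{8}$$

Moreover, $\epsilon$ can be replaced by $\sqrt\gamma\,\epsilon$ when $x=x'=s$, and when $(x,x',i)=(e,s,0)$.

**Proposition 2 (One regression):** On the event of Proposition 1, for every $n_c\le k\le\bar n_c$ and every prefilter $D$, the minimizer in (2) is unique and

$$\operatorname{dist}(\mathrm{LS}_k(D),\Theta_k)\le KR_D^2(\gamma\mu_D+\epsilon), \tag{9}$$

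$$\|\mathrm{LS}_k(D)-\theta_D\|\le KR_D^4(\gamma\mu_D+\epsilon_h). \tag{10}$$

The factor $c_D/c_\star$ is the order-$r_k$ prediction error polynomial of the spectral density $|c_\star/D|^2$. It has no zeros in $|z|\le1$ [17, Thm. 11.4.1], so $\|c_D\|_*\le K$ and $\mu_D\le KR_D$. It equals $1$ exactly when the Fourier coefficients of $|c_\star/D|^2$ vanish at lags $1,\dots,r_k$. In particular, when $h=o(T)$ the two-stage estimator converges to a stable exact model, which is generally not minimal.

### A. Special Cases

**ARX Case:** If $\bar n_c=0$, then $\hat\theta$ is the OLS estimator of a vector ARX model and $\Theta=\{\theta_\star\}$. The bound (7) gives the familiar rate. If $n_c=0<\bar n_c$, then $\mu_D=0$ for $D=1$, so one unfiltered regression already self-regularizes.

**State-space Case:** Consider a stable linear system in innovations form with a stable Kalman predictor. Then $\eta=\Pi_yy-\Pi_uu$ for stable rational matrices $\Pi_y,\Pi_u$. Multiplying by their least common denominator $c_\star$ gives (1) with Assumption 1. No genericity condition is needed.

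**Several Inputs, or None:** Further white Gaussian inputs can be appended to $y$, since they are their own innovations. For a vector ARMA process, take $B_\star=0$ and let $u$ be simulated white noise.

### B. Proof of Theorem 1

We work on the event of Proposition 1. By continuity of roots, there is $\bar b>0$ such that $D(0)=1$, $\deg D\le\bar n_c$ and $\|D-c_\star\|\le\bar b$ imply that $D$ is $(1+\rho^\star)/2$-stable. Call such a $D$ *near*. It passes the stability check and has $R_D\le K$. From the stages $k<n_c$ we use only that they leave a $\rho$-stable prefilter.

**The identifiable stage:** Let $k=n_c$, so that $\Theta_k=\{\theta_\star\}$ and $\mu_D\le R_D\|D-c_\star\|$. Put $b_i:=\|c^{(i)}-c_\star\|$. We claim that, for a constant $K_1$,

$$b_i\le\|\theta^{(i)}-\theta_\star\|\le\tfrac1{10}\min(b_{i-1},\bar b)+K_1\epsilon. \tag{11}$$

If the prefilter is $c^{(i-1)}$ and is near, this follows from (9) because $\gamma\le1/K_0$. If $c^{(0)}$ is not near, then (9) bounds the first error by $K(R^3\gamma+R^2\epsilon)$, which is at most $\bar b/10$ by (5). In both cases $c^{(i)}$ is near and becomes the next prefilter. So (11) holds by induction.

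If the halving test ends the stage at step $i$, then $b_i+b_{i-1}\ge(b_{i-2}-b_{i-1})/2$. Combined with (11), this gives $b_{i-2}\le8K_1\epsilon$. If the stage instead runs to $i=\lceil\log_2T\rceil$, iterating (11) gives $b_{i-1}\le K\epsilon$. Either way,

$$b_{i-1}+\|\theta^{(i)}-\theta_\star\|\le K\epsilon. \tag{12}$$

**The later stages:** Let $\theta^-$ be the current estimate, and suppose its noise polynomial $D$ is near. Let $\theta'$ be the closest point of $\Theta_k$, with noise polynomial $c'$, and put $\Delta:=\|\theta^--\theta'\|$. Then $\mu_D\le\|c'/D-1\|\le K\Delta$. It follows that $\|c_D-c'\|\le K\Delta$, and hence $\|\theta_D-\theta^-\|\le K\Delta$. By Proposition 2, the next estimate $\theta^+$ satisfies

$$\operatorname{dist}(\theta^+,\Theta_k)\le\Delta/10+K\epsilon,\qquad\|\theta^+-\theta^-\|\le K(\Delta+\epsilon_h). \tag{13}$$

The sets $\Theta_k$ increase with $k$. Starting from (12), we therefore have $\Delta\le K\epsilon$, and each regression moves the estimate by at most $K\epsilon_h$, as long as the prefilter stays near. At most $\bar n_c\lceil\log_2T\rceil$ regressions remain, and $\epsilon_h\log T\le K_0^{-1/2}$ by (5). So the prefilter does stay near, and

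$$\operatorname{dist}(\hat\theta,\Theta)\le K\epsilon,\qquad\|\hat\theta-\theta_\star\|\le K\epsilon_h\log T.$$

This holds with or without the halving test.

With the test, all corrections within a stage except the last decrease geometrically. Each stage then moves $c$ by at most $K\epsilon_h$, so $\|\hat c-c_\star\|\le K\epsilon_h$. Since $\theta$ is affine in $c$ on $\Theta$, and $\operatorname{dist}(\hat\theta,\Theta)\le K\epsilon$, we obtain (6).

Finally, the map $\theta\mapsto(A^{-1}B,cA^{-1})$ is Lipschitz into $\mathcal H_\infty$ near $\theta_\star$ and is constant on $\Theta$. This proves (7). ■

## V. Analysis of the Two Regressions

### A. Proof of Proposition 1

Identify scalar signals with vectors in $\mathbb R^T$, on which $z$ acts as the lower shift matrix $S$. Let $P$ be the orthogonal projection onto $\mathcal K:=\operatorname{span}\{Su,\dots,S^hu\}$, and let $Q:=I-P$. Almost surely $\dim\mathcal K=h$. Both projections act on vector signals coordinate by coordinate, and both are independent of $\eta$.

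We will see that $s$ is close to $P\eta$, whose autocovariances are governed by $\operatorname{tr}(S^mP)$. The next lemma bounds these traces without requiring the input Gram matrix to be close to its mean. Its last step, from the size of a polynomial to the power sums of its zeros, is in the spirit of Erdős and Turán [18].

**Lemma 1:** Let $\Lambda:=\log(T/\delta)$. With probability at least $1-2\delta/3$, we have $\|u\|\le2\sqrt T$ and $|\operatorname{tr}(S^mP)|\le Km\Lambda$ for all $m\ge1$.

*Proof:* The first bound fails with probability at most $e^{-T/2}\le\delta/3$.

In the basis $Su,\dots,S^hu$, the restriction of $PSP$ to $\mathcal K$ is a companion matrix. Its characteristic polynomial $\chi$ satisfies $\chi(S)Su=QS^{h+1}u$. Its eigenvalues $\alpha_1,\dots,\alpha_h$ lie in the closed unit disk, because $PSP$ is a contraction. Define

$$M_\chi:=\max_{|z|=1}|\chi(z)|,\qquad U(z):=\sum_{t=1}^Tu_tz^{t-1},\qquad \kappa:=\frac{\delta}{300h^{3/2}},$$

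and choose $a\in(0,1)$ with $a^h=\kappa/(4\sqrt T)$. We bound the root mean square $N$ of $\chi U$ on the circle $|z|=a$ from both sides.

The coefficients of $\chi U$ of degree at most $T-2$ are entries of $\chi(S)Su$, so they have norm at most $\|u\|$. The remaining coefficients have norm at most $M_\chi\|u\|$. Since $T-1\ge2h$,

$$N\le2\sqrt T\,(1+a^{2h}M_\chi)=2\sqrt T+\kappa a^hM_\chi/2.$$

The maximum principle, applied to the reversed polynomial, gives $\max_{|z|=a}|\chi|\ge a^hM_\chi$. By Bernstein's inequality, $|\chi(ae^{i\omega})|\ge a^hM_\chi/2$ on an interval of frequencies of length $1/h$.

For each $\omega$, the real part of $U(ae^{i\omega})$ is Gaussian with variance at least $1$. So the set of $\omega\in[0,2\pi)$ where $|U(ae^{i\omega})|\le\delta/(40h)$ has expected length at most $2\pi\delta/(40h)$. By Markov's inequality, its length is at most $1/(2h)$ with probability at least $1-\delta/3$. In that case

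$$N\ge\frac{a^hM_\chi}2\cdot\frac\delta{40h}\cdot\frac1{\sqrt{4\pi h}}\ge\kappa a^hM_\chi.$$

The two bounds give $M_\chi\le16T/\kappa^2$, so $\log M_\chi\le K\Lambda$.

The function $\log|\chi(e^{i\omega})|$ has mean zero, so its mean absolute value is at most $2\log M_\chi$. Its $m$th Fourier coefficient has modulus $|\sum_j\alpha_j^m|/(2m)$. Hence $|\operatorname{tr}((PSP)^m)|\le4m\log M_\chi$. Finally,

$$S^mP-(PSP)^m=\sum_{j=0}^{m-1}S^{m-1-j}(QSP)(PSP)^j,$$

and each term is a contraction of rank at most one. ■

**Quadratic forms:** The space $S\mathcal K$ lies in the span of $\mathcal K$ and $S^{h+1}u$. The space $S^\top\mathcal K$ lies in the span of $\mathcal K$, $u$ and the last coordinate vector. Hence $SP-PS=QSP-PSQ$ has nuclear norm at most $3$.

For $X,Y\in\{P,Q\}$ and $i,j,k,l\ge0$, put

$$M:=(S^iXS^k)^\top S^jYS^l,\qquad w:=(1+i)(1+j)(1+k)(1+l).$$

Moving $X$ past $S^i$ and $Y$ past $S^j$ changes $\operatorname{tr}M$ by at most $3(i+j)$. Also, $I-S^m(S^m)^\top$ is a projection of rank at most $m$. Therefore

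$$\operatorname{tr}M=\operatorname{tr}\big(XYS^{|i+k-j-l|}\big)+\mathcal O(w).$$

Let $\gamma_P:=\gamma$ and $\gamma_Q:=1-\gamma$. Since $\operatorname{tr}S^m=0$ for $m\ge1$, Lemma 1 yields

$$\operatorname{tr}M=T\gamma_X\mathbf 1\{X=Y,\ i+k=j+l\}+\mathcal O(w\Lambda). \tag{14}$$

The matrix $M$ is a contraction. Its Frobenius norm is at most $\sqrt T$, and at most $\sqrt h$ if $X$ or $Y$ equals $P$.

We use the Hanson–Wright inequality [19]: a quadratic form in a standard Gaussian vector, whose matrix $M$ is a contraction, deviates from its mean by more than $K(\|M\|\sqrt t+t)$ with probability at most $2e^{-t}$. Apply it conditionally on $u$ to each pair of coordinates of $\eta$, with $t=\log(Kw^2/\delta)$. The failure probabilities are summable over all indices, and $\Lambda\le\sqrt h$ by (5). With conditional probability at least $1-\delta/6$, for all indices,

$$\Gamma(z^iXz^k\eta,\,z^jYz^l\eta)=\gamma_X\mathbf 1\{X=Y,\ i+k=j+l\}I+\mathcal O(w\epsilon_{XY}). \tag{15}$$

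Here $\epsilon_{QQ}:=\epsilon$, and $\epsilon_{XY}:=\sqrt\gamma\epsilon$ in the other three cases.

Given $u$, each entry of $\Gamma(z^iu,z^jYz^l\eta)$ is centered Gaussian with variance at most $4/T$. Gaussian tail bounds, and Hanson–Wright applied to $u$, show that outside a further event of probability $\delta/6$,

$$\Gamma(z^iu,z^jYz^l\eta)=\mathcal O(w\epsilon),\qquad\Gamma(z^iu,z^ju)=\mathbf 1\{i=j\}+\mathcal O(w\epsilon). \tag{16}$$

The rest of the proof is deterministic. In particular, $u$ and $\eta$ have bounded mean square.

**Output lags:** Eliminating the input lags from the first regression gives $e=Q\hat\Pi y$. Here $\hat\Pi$ minimizes the sum of squares of $QFy$ over matrix polynomials $F$ of degree at most $\ell$ with $F(0)=I$.

Let $\Pi$ be the truncation of $H^{-1}$ at degree $\lfloor\ell/2\rfloor$. Geometric decay and $\ell\ge K_0\log T$ give $\|\Pi\|_*\le K$ and $\|\Pi H-I\|_*\le T^{-2}$. For $0\le k\le\ell$, the signal $Qz^kGu$ involves only coefficients of $G$ beyond lag $h-\ell\ge\ell$, so its root mean square is at most $T^{-2}$. Call a signal *negligible* if its root mean square is $\mathcal O(1/T)$. Since $1/T\le\sqrt\gamma\epsilon$, negligible signals do not affect (8).

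By (15), for $1\le j,k\le\ell$,

$$\Gamma(Qz^jy,Qz^ky)=\frac{1-\gamma}{2\pi}\int_0^{2\pi}e^{i(j-k)\omega}HH^*\,d\omega+\mathcal O(jk\epsilon),\qquad\Gamma(Q\Pi y,Qz^ky)=\mathcal O(k\epsilon).$$

We have $HH^*\succeq I/K$ on the unit circle, and $\ell^4\epsilon\le\sqrt{\gamma/K_0}$ by (5). The error in the Gram matrix has norm $\mathcal O(\ell^3\epsilon)$, so that matrix is bounded below by $I/K$. The normal equations give $\|\hat\Pi-\Pi\|\le K\ell^{3/2}\epsilon$. Thus $d:=\hat\Pi H-I$ satisfies

$$d_0=0,\qquad\|d\|\le K\ell^{3/2}\epsilon,\qquad\|d\|_*\le K\ell^4\epsilon\le K\sqrt\gamma. \tag{17}$$

With $q:=Qd\eta$, we have $e=Q\eta+q$ and $s=P\eta-q$ up to negligible signals.

We also need a bound on each coefficient of $d$ that does not involve $\ell$. For $1\le k\le\ell/2$, the signal $z^k\Pi y$ is a combination of regressors, so $\Gamma(e,Qz^k\Pi y)=0$. Hence $\Gamma(Q(I+d)\eta,Qz^k\eta)=\mathcal O(1/T)$. By (15), the left side equals $(1-\gamma)d_k+\mathcal O(k\epsilon)$. For $k>\ell/2$ we use (17). In both cases,

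$$\|d_k\|\le Kk^2\epsilon. \tag{18}$$

**Combining the bounds:** Put $\bar w:=(1+i)^2(1+j)^2$, and let $d_m:=0$ for $m\le0$. Expanding $q=\sum_kd_kQz^k\eta$ in (15) and (16) gives

$$\begin{aligned}
\Gamma(z^iQ\eta,z^jq)&=(1-\gamma)d_{i-j}^\top+\mathcal O(\bar w\epsilon\|d\|_*),\\
\|\Gamma(z^iP\eta,z^jq)\|+\|\Gamma(z^iu,z^jq)\|&=\mathcal O(\bar w\epsilon\|d\|_*),\\
\Gamma(z^iq,z^jq)&=\mathcal O(\|d\|^2+\bar w\epsilon\|d\|_*^2).
\end{aligned} \tag{19}$$

By (17), every $\mathcal O$ term here is $\mathcal O(\bar w\sqrt\gamma\epsilon)$. The term $d_{i-j}$ is $\mathcal O(\bar w\epsilon)$ by (18). It vanishes for $i=0$, and it does not occur in $\Gamma(z^is,z^js)$. Together with (15) and (16), this proves (8) and both refinements. ■

### B. Proof of Proposition 2

By (8), $W=I+\mathcal O(\epsilon)$. Summing (8) over filter coefficients gives, for $x,x'\in\{u,e,s\}$,

$$[Fx,F'x']=\lambda_x\mathbf 1\{x=x'\}\langle F,F'\rangle+\mathcal O(\epsilon\|F\|_*\|F'\|_*). \tag{20}$$

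The error gains a factor $\sqrt\gamma$ if $x=x'=s$, or if $Fx=e$ and $x'=s$. This holds for all filters at once, so the filters may depend on the data.

Let $\mathcal V$ and $\mathcal V_0$ be the direction spaces of $\mathcal M_k$ and $\Theta_k$. Split $v=(A',B',c')\in\mathcal V$ as $v_0+v_1$, with $v_0\in\mathcal V_0$ and $v_1\perp\mathcal V_0$. Since $y=Gu+He+Hs$,

$$\xi(v):=\nu_{\theta+v}-\nu_\theta=f_uu+f_ee+f_ss,$$

$$f_u:=\frac{A'G-B'}D,\qquad f_e:=\frac{A'H-c'I}D,\qquad f_s:=\frac{A'H}D.$$

All three filters have zero constant term. By the argument for (3), the map $v\mapsto(Df_u,Df_e)$ has kernel $\mathcal V_0$. The map $v\mapsto(Df_u,Df_e,Df_s)$ is injective. Neither map depends on $D$, and $\|D\|_*\le K$. Hence

$$\begin{aligned}
\|f_u\|^2+\|f_e\|^2&\ge\|v_1\|^2/K,&\qquad\|f_u\|_*+\|f_e\|_*&\le KR_D\|v_1\|,\\
\|f_u\|^2+\|f_e\|^2+\|f_s\|^2&\ge\|v\|^2/K,&\qquad\|f_s\|_*&\le KR_D\|v\|.
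\end{aligned}$$

**Lower bound on the Gram matrix:** Define $|v|_\gamma^2:=\|v_1\|^2+\gamma\|v\|^2$. By (20), the main term of $[\xi(v),\xi(v)]$ is

$$\|f_u\|^2+(1-\gamma)\|f_e\|^2+\gamma\|f_s\|^2\ge|v|_\gamma^2/K.$$

The error is at most $KR_D^2(\epsilon\|v_1\|\|v\|+\sqrt\gamma\epsilon\|v\|^2)\le KR_D^2\epsilon_h|v|_\gamma^2$. Since $R^2\epsilon_h\le K_0^{-1/2}$,

$$[\xi(v),\xi(v)]\ge|v|_\gamma^2/K. \tag{21}$$

This proves uniqueness.

**The gradient at $\theta_D$:** The residual at $\theta_D$ is $e+gs$, where $g:=c_D/D$ and $\|g\|_*\le KR_D$. In (20), the main term of $[e+gs,\xi(v)]$ is $\gamma\langle(g-1)I,f_s\rangle$. For $v=\psi'\theta_\star\in\mathcal V_0$ we have $f_s=(\psi'c_\star/D)I$, and the main term vanishes by the definition of $\theta_D$. Using both refinements of (20), we get

$$|[e+gs,\xi(v)]|\le K(R_D\gamma\mu_D+R_D^2\epsilon)\|v_1\|+KR_D^2\sqrt\gamma\epsilon\|v\|. \tag{22}$$

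**Bounding the error:** The vector $\hat v:=\mathrm{LS}_k(D)-\theta_D$ solves the normal equations

$$[\xi(\hat v),\xi(v)]=-[e+gs,\xi(v)]\qquad\text{for all }v\in\mathcal V. \tag{23}$$

Taking $v=\hat v$ and using (21) and (22) gives $\|\hat v_1\|\le|\hat v|_\gamma\le K(R_D\gamma\mu_D+R_D^2\epsilon)$. This proves (9).

Now take $v=\hat v_0$. By (20), $|[\xi(\hat v_1),\xi(\hat v_0)]|\le KR_D^2(\gamma+\epsilon)\|\hat v_1\|\|\hat v_0\|$. So (21) and (22) give

$$\|\hat v_0\|\le KR_D^2\epsilon_h+KR_D^2(1+\epsilon/\gamma)\|\hat v_1\|.$$

Substitute the bound on $\hat v_1$, and use $\mu_D\le KR_D$ and $\epsilon^2/\gamma=\epsilon_h^2\le\epsilon_h$. This proves (10). ■

## VI. Sharpness and Efficiency

Let $\mathcal E(\theta)$ be the excess prediction error, defined as the steady-state mean square of $\Sigma^{-1/2}\big(c^{-1}(Ay-Bu)-\eta\big)$. In our normalization, for stable $c$,

$$\mathcal E(\theta)=\|(AG-B)/c\|^2+\|(AH-cI)/c\|^2.$$

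**Theorem 2 (Limit distributions):** Suppose Assumption 1 holds. Let $T\to\infty$ with $\rho\ge(1+\rho^\star)/2$, $\ell/\log T\to\infty$, $h/(R^4\ell^8)\to\infty$ and $R^4h/T\to0$. Then

$$T\mathcal E(\hat\theta)\xrightarrow{d}\chi^2_{\bar n-r}. \tag{24}$$

If $r\ge1$, then for independent standard normal variables $\zeta_1,\dots,\zeta_r$,

$$\sqrt h\,(\hat\theta-\theta_\star)\xrightarrow{d}\frac2{\sqrt p}\sum_{j=1}^r(\bar n_c-n_c-j+1)\,\zeta_j\,z^j\theta_\star. \tag{25}$$

By (25), the rate in (6) is exact. To interpret (24), suppose $r=\bar n_c-n_c$, so that $\bar n-r=\dim\mathcal M_{n_c}$. Then (24) is also the limit for maximum likelihood over $\mathcal M_{n_c}$ [2, Ch. 4], which is told the true noise order. The redundant noise parameters thus cost nothing asymptotically in prediction.

*Proof:* For each fixed $\delta$, condition (5) holds for all large $T$. Consider the last regression of stage $n_c$, or any later regression. By (12), (13) and Proposition 2,

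$$\|\hat v_1\|=\mathcal O_P(T^{-1/2}),\qquad\|\hat v\|+\|g-1\|_*+\|c_\star/D-1\|_*=\mathcal O_P(h^{-1/2}).$$

**Identifiable directions:** Let $f_u^\star,f_e^\star$ denote $f_u,f_e$ with $D=c_\star$, and define

$$J(v,v'):=\langle f_u^\star(v),f_u^\star(v')\rangle+\langle f_e^\star(v),f_e^\star(v')\rangle.$$

In the final stage, $J$ is positive definite on $\mathcal V_0^\perp$, which has dimension $\bar n-r$. Fix $v\in\mathcal V_0^\perp$. Since $(\gamma+T^{-1/2})h^{-1/2}=o(T^{-1/2})$, equation (20) shows that the left side of (23) is $J(\hat v_1,v)+o_P(T^{-1/2})$.

On the right side, write $e+gs=\eta+(g-1)s$ and $\xi(v)=f_uu+f_e\eta+(f_s-f_e)s$. By (20) and its refinements, the terms containing $(g-1)s$ or $(f_s-f_e)s$ are $o_P(T^{-1/2})$. So are the errors from replacing $D$ by $c_\star$ and $W$ by $I$. Thus

$$\sqrt T\,J(\hat v_1,v)=-\frac1{\sqrt T}\sum_{t=1}^T\eta_t^\top(f_u^\star u+f_e^\star\eta)_t+o_P(1).$$

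By the martingale central limit theorem, the right side converges, jointly in $v$, to a centered Gaussian with covariance $J$. Hence $TJ(\hat v_1,\hat v_1)$ converges to $\chi^2_{\bar n-r}$. Since $\hat c\to c_\star$, we have $\mathcal E(\hat\theta)=(1+o_P(1))J(\hat v_1,\hat v_1)$. This proves (24).

**Ambiguous directions:** Write $\hat v_0=\sum_{j=1}^{r_k}\psi_jz^j\theta_\star$, and take $v=z^j\theta_\star$ in (23). By (20), the left side is $p\gamma\psi_j+o_P(\sqrt h/T)$.

The main term of the right side vanishes, as in (22). Its error terms are bilinear in the filters, so replacing $g$ and $c_\star/D$ by $1$ changes them by $o_P(\sqrt h/T)$. The right side is therefore $-[\eta,z^js]+o_P(\sqrt h/T)$. By (17) and (19), $\Gamma(\eta,z^jq)=\mathcal O_P(\ell^4/T)=o_P(\sqrt h/T)$. Writing $\eta^{(m)}\in\mathbb R^T$ for the coordinates of $\eta$, we obtain

$$\sqrt{ph}\,\psi_j=Z_j+o_P(1),\qquad Z_j:=-\frac1{\sqrt{ph}}\sum_{m=1}^p\eta^{(m)\top}S^jP\eta^{(m)}.$$

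Condition on $u$. By Lemma 1, the mean of $Z_j$ tends to zero. The covariance of $Z_i$ and $Z_j$ is

$$h^{-1}\operatorname{tr}\big(P(S^i)^\top S^jP\big)+h^{-1}\operatorname{tr}(S^iPS^jP).$$

The first term tends to $\mathbf 1\{i=j\}$ by (14). The second equals $h^{-1}(\operatorname{tr}(S^{i+j}P)+\mathcal O(1))$ and tends to zero. Each fixed linear combination of the $Z_j$ is a Gaussian quadratic form whose matrix has operator norm $\mathcal O(h^{-1/2})$. After diagonalization, Lyapunov's theorem shows that $(Z_1,\dots,Z_r)$ converges to $(\zeta_1,\dots,\zeta_r)$.

The proof of Theorem 1 showed that $\theta_D$ is within $\mathcal O_P(T^{-1/2})$ of the preceding estimate. So each regression in a stage $k>n_c$ moves the estimate by

$$(ph)^{-1/2}\sum_{j=1}^{r_k}Z_jz^j\theta_\star+o_P(h^{-1/2}).$$

If $r\ge1$, the first two corrections of such a stage agree to leading order and are nondegenerate. The stage therefore ends at $i=2$ with probability tending to one. For $j\le r$, exactly $\bar n_c-n_c-j+1$ stages have $r_k\ge j$. Summing the corrections proves (25). ■

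The constants in Theorem 1 are not uniform near pole-zero cancellations. No self-regularizing estimator can avoid this, as the next result shows. It is an analogue of a known fact about sparse estimators [20].

**Proposition 3:** Let $r\ge1$. Let $\tilde\theta\in\mathcal M_{\bar n_c}$ be any estimator that converges in probability to $\theta_\star$ under (1). For every $L>0$ there are systems $\theta_T\in\mathcal M_{\bar n_c}$, all with the same stable $A$ and $c$, under which the excess prediction error of $\tilde\theta$ exceeds $L/T$ with probability tending to one.

*Proof:* Choose $\alpha\in(0,1)$ with $c_\star(1/\alpha)\ne0$. Obtain $\theta_T$ from $(1-\alpha z)\theta_\star$ by adding $bT^{-1/2}z$ to the first entry of $B$. Put $\phi:=z/((1-\alpha z)c_\star)$.

The relative entropy of the data law $\mathbb P_T$ under $\theta_T$, with respect to the law $\mathbb P_\star$ under $\theta_\star$, is at most $b^2\|\phi\|^2/2$. So every event $E$ satisfies

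$$\mathbb P_T(E)\log\frac1{\mathbb P_\star(E)}\le\frac{b^2\|\phi\|^2}2+\log2.$$

Hence $\tilde\theta\to\theta_\star$ in probability under $\theta_T$ as well.

For large $T$, the spectral density of $(y,u)$ under $\theta_T$ is bounded below by $I/K$. The excess error is therefore at least

$$K^{-1}\big\|\tilde B_1/\tilde c-B_{\star,1}/c_\star-bT^{-1/2}\phi\big\|^2,$$

where the subscript $1$ denotes the first entry. Multiply the filter inside the norm by the bounded polynomial $\tilde cc_\star$. The result is a polynomial of degree at most $m:=\bar n_b+\bar n_c$, minus $bT^{-1/2}z\tilde c/(1-\alpha z)$. Its coefficient of $z^{m+1}$ is $-bT^{-1/2}\alpha^m\tilde c(1/\alpha)$. So the excess error is at least $b^2/(KT)$ with probability tending to one. Take $b$ large. ■

## VII. Conclusions and Future Works

Self-regularization survives the loss of identifiability. For vector ARMAX models, unpenalized regressions recover the minimal parameter at the optimal rate from upper bounds on the orders. The noise absorbed by an over-fitted ARX model plays the role that process noise plays in [1].

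Three questions remain open. (i) Our constants are not explicit in the orders, and their optimal dependence on $\bar n$ is unknown. (ii) The rate $1/\sqrt T$ in (6) requires a fraction $h/T$ below a system-dependent level, and a universal fraction would be preferable. (iii) Our proof uses the independence of the long regressor block from the noise. We do not know whether a proportional number of output lags produces the same effect.
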